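# A Convolutive Analogue to Schur's Lemma with an Application to the Global Identifiability of Joint Independent Subspace Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove three results. The first is a necessary and sufficient condition for the global identifiability of noise-free joint independent subspace analysis (JISA) with convolutive mixtures of full column rank. The sources may have any dimensions and may be non-Gaussian, coloured and non-stationary, provided that they satisfy a second-moment bound and are non-degenerate in each data set. Identifiability fails exactly when the irreducible factors of the sources can be regrouped, or when two sources contain Gaussian factors whose covariances satisfy a linear intertwining equation.

The second result is a Schur lemma for this equation. Consider two irreducible Gaussian time series, stationary or cyclostationary, with non-singular spectra in each data set. The equation has a non-zero solution exactly when one covariance is obtained from the other by invertibly filtering each data set. This holds for rational filters and for ratios of bounded causal filters.

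The third result concerns stationary fields on $\mathbb Z^d$ with rational filters. There the same statement holds for $2^{d-1}$ independent copies of the sources, and one copy does not suffice when $d=2$.

**Keywords** Schur's lemma, identifiability, convolutive mixtures, independent subspace analysis, independent vector analysis, spectral factorization, data fusion

## 1 Introduction

In JISA, several data sets are observed. Each is a mixture of independent multidimensional sources, and corresponding sources may be dependent across data sets. Lahat and Jutten [1, Theorem 4.1] studied instantaneous mixtures of white Gaussian sources. They traced the singular points of the Fisher information matrix (FIM) to pairs of sources that contain equivalent parts. Their later paper [2] and the coupled Schur lemmas of [3] develop this analysis for more general block sizes and reducibility patterns. The model in [2] is still instantaneous, white and Gaussian, and the criterion is still the local one given by the FIM.

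Other results relax some of these assumptions in special cases. For instantaneous mixtures, Anderson et al. [4] treat non-Gaussian sources with dependent samples, with one dimension per data set; see [5] for the second-order case. For one instantaneous mixture, Gutch and Theis [6] extend Comon's theorem [7] to irreducible subspaces, and [8] treats piecewise stationary Gaussian subspaces. For one convolutive mixture of scalar sources, identifiability conditions are given in [9, 10], among others.

Theorem 4.1 below removes these restrictions together. It is global, and it covers convolutive mixtures, any number of data sets, any dimensions, reducible sources, and non-Gaussian and non-stationary laws.

The main obstacle is algebraic. In [1], a matrix $L$ that intertwines two normalized irreducible covariances has $LL^\top$ scalar, so a rescaling turns $L$ into an equivalence. With filters, the corresponding product need not be scalar (Example 1). Its eigenvalues are algebraic functions of the filters, and they need a spectral factorization inside the field that they generate. We show that this factorization exists for time series. For random fields it exists after passing to several copies.

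Several ideas come from earlier work. Block decompositions have been described through algebras with involution in [11, 12], and [13] gives a Krull–Schmidt theorem for unitary quiver representations. Our probabilistic step is of Darmois–Skitovich type [14]; it combines a classical iteration of characteristic functions with the geometry of two projections [15]. The rational factorization rests on known theorems on quadratic forms, going back to Witt [16]. The causal factorization adapts the dual extremal method used by Ahlfors [17].

We write $^*$ for the conjugate transpose, and "a.e." refers to Lebesgue measure on the frequencies. Section 2 gives the definitions, Section 3 the Schur lemmas, and Section 4 the identifiability theorem. Section 5 discusses the results. The longer proofs are in the appendices.

## 2 Basic Definitions

### 2.1 Admissible Data

Processes are real, centred, vector-valued and indexed by $t\in\mathbb Z^d$. A *filter* is a bounded measurable function of $z=e^{i\omega}$ on the $d$-torus, with real Fourier coefficients. The variable $z$ acts as the unit delay.

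**Definition 2.1** (Filter class). A filter class $\mathcal R$ is a ring of filters that contains $\mathbb R$ and whose non-zero elements are non-zero a.e. Its field of fractions is denoted by $\mathbb F$.

The main examples are:

- the *instantaneous* class $\mathcal R=\mathbb R$;
- the *finite impulse response (FIR)* class of real Laurent polynomials, for which $\mathbb F$ consists of all rational filters;
- for $d=1$, the *causal* class of all functions in the Hardy space $H^\infty$ with real coefficients.

A process $s$ is *dominated* if there is an integrable $w\ge1$ such that
$$\mathbb E|(fs)(0)|^2\le\int\|f\|^2w \tag{1}$$
for every row $f$ of real Laurent polynomials. Every stationary process with a spectral density is dominated. So is every process whose covariance is a bounded operator on $\ell^2$.

By continuity in $L^2(w)$, every matrix of filters acts on a dominated process and yields a dominated process. Let $\mathcal H(s)$ be the closed span in $L^2$ of all entries of all $s(t)$. For $0\ne p\in\mathcal R$, the Laurent polynomial multiples of $p$ are dense in $L^2(w)$, so
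$$\mathcal H(ps)=\mathcal H(s). \tag{2}$$
In particular, $ps=0$ implies $s=0$. For dominated $x,s$ and a matrix $G$ over $\mathbb F$, we write $x=Gs$ if $px=(pG)s$ for one, hence every, common denominator $p$ of $G$.

**Definition 2.2** (Admissible source). An admissible source is a dominated process $s=(s^{[1]},\dots,s^{[K]})$ such that $fs^{[k]}\neq0$ for every $k$ and every non-zero row $f$ over $\mathcal R$. Its *dimension vector* lists the dimensions of the $s^{[k]}$. Some of these, but not all, may be zero.

All sources below are admissible. Nothing is assumed about the ranks or zero patterns of the cross-covariances between data sets. *Block-diagonal* always means $M=\bigoplus_kM^{[k]}$, with possibly rectangular blocks over $\mathbb F$.

**Definition 2.3** (Regular source). A source is regular with period $T$ if the process $t\mapsto(s(Tt),\dots,s(Tt+T-1))$ is wide-sense stationary, with a spectral density whose $K$ diagonal blocks are positive definite a.e. For $d>1$ we use only $T=1$.

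Regularity is assumed only where stated.

### 2.2 Equivalence, Irreducibility

Let $\operatorname{Cov}(u,v)$ be the array $(\mathbb E\,u(t)v(t')^\top)_{t,t'}$, and write
$$\langle M,N\rangle_s=\operatorname{Cov}(pMs,\,pNs).$$
An equation between such expressions is said to hold if it holds for some common denominator $p\neq0$, used throughout the equation. It then holds for all multiples of $p$. If $s$ is stationary with spectral density $S$, one may read $\langle M,N\rangle_s$ as $MSN^*$.

**Definition 2.4** (Irreducibility). A source $s$ is reducible if $s=Gy$, where $G$ is invertible and block-diagonal and $y$ consists of two independent sources. Otherwise it is irreducible.

By induction on the dimension, every source has the form $Gu$, where $G$ is invertible and block-diagonal and $u$ consists of independent irreducible sources. We call these its *factors*.

**Definition 2.5** (Equivalent and linked sources). Sources $u,v$ are *equivalent* if $\langle\Psi,\Psi\rangle_u=\langle I,I\rangle_v$ for an invertible block-diagonal $\Psi$. They are *linked* if
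$$\langle M,I\rangle_u=\langle I,N\rangle_v \tag{3}$$
for some block-diagonal $M\ne0$ and $N$.

For stationary sources, equivalence reads $S_v=\Psi S_u\Psi^*$, and (3) reads $MS_u=S_vN^*$. The latter extends [1, Equation (14)]. Equivalent sources are linked, with $M=\Psi$ and $N=\Psi^{-1}$.

## 3 A Convolutive Analogue to Schur's Lemma

### 3.1 A Convolutive Analogue to Schur's First Lemma

Let $\mathcal E(s)$ be the set of square block-diagonal $M$ for which there is a block-diagonal $M^\dagger$ with $\langle M,I\rangle_s=\langle I,M^\dagger\rangle_s$. It is a ring with involution (Appendix A), and it takes the place of the commutant.

**Lemma 1** (First lemma). *For any filter class, a Gaussian source $u$ is irreducible iff $\mathcal E(u)$ is a division ring.*

The proof is in Appendix B. Unlike in the instantaneous case, the self-adjoint elements of this ring need not be scalar.

**Example 1.** Take the FIR class, $d=1$ and $K=2$. Let $U$ be the $m\times m$ cyclic shift matrix with $z$ in its corner, so that $U^m=zI$. For $0<c<1/5$, consider the Gaussian source with
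$$S=\begin{pmatrix}I&C\\C&I\end{pmatrix},\qquad C=c\,(3I+U+U^{-1}).$$
The eigenvalues of $C^2$ are the $m$ distinct analytic functions $c^2(3+2\cos\frac{\omega+2\pi j}{m})^2$. The shift $\omega\mapsto\omega+2\pi$ permutes them transitively, so the characteristic polynomial of $C^2$ is irreducible over $\mathbb R(z)$.

For $M\in\mathcal E$, the diagonal blocks of $S$ give $M^\dagger=M^*$, so $M$ commutes with $S$. Hence $M^{[1]}$ commutes with $C^2$ and $M^{[2]}=C^{-1}M^{[1]}C$. It follows that $\mathcal E\cong\mathbb F[C^2]$, a field of degree $m$. The source is irreducible, yet for $m\geq2$ the element $C\oplus C$ is self-adjoint and not scalar.

### 3.2 A Convolutive Analogue to Schur's Second Lemma

**Lemma 2** (Second lemma). *Let $u,v$ be linked irreducible Gaussian sources. Then $M$ in (3) is invertible, so $u$ and $v$ have the same dimension vector. They are equivalent in each of the following cases:*

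1. *the class is instantaneous;*
2. *$d=1$, the class is FIR or causal, and $u,v$ are regular with a common period.*

**Lemma 3** (Second lemma, random fields). *Take the FIR class on $\mathbb Z^d$, and let $u,v$ be irreducible Gaussian sources, regular with period one. They are linked iff the source formed by $2^{d-1}$ independent copies of $u$ is equivalent to the source formed by $2^{d-1}$ independent copies of $v$.*

Both lemmas are proved in Appendix C.

**Example 2.** Take the FIR class, $K=1$ and scalar Gaussian sources. In each case below, (3) holds with $M=h$ and $N=1$, but the sources are not equivalent.

1. *Fields.* Let $d=2$, $S_u=1$ and $S_v=h=4-z_1-z_1^{-1}-z_2-z_2^{-1}$. The Laurent polynomial $h$ is irreducible and self-conjugate, so it occurs to an even power in every $\Psi\Psi^*$.
2. *Band-limited sources.* Let $d=1$, $h=\cos\omega$, $S_u=\mathbf 1_{h>0}$ and $S_v=hS_u$. Equivalence would give $|\Psi|^2=\cos\omega$ on an interval, hence identically.
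3. *Non-stationary sources.* Let $d=1$, let $\mathcal J$ be time reversal, and let $h=3+z+z^{-1}$. Give $u$ and $v$ the covariance operators $I+\frac12\mathcal J$ and $h(I+\frac12\mathcal J)$. Comparing the coefficients of $\mathcal J$ in an equivalence gives $\Psi^2=h$. This is impossible because $h$ has simple zeros.

Thus the assumptions on $d$ and on regularity in Lemma 2 cannot be dropped, and Lemma 3 is optimal for $d=2$.

## 4 Uniqueness and Identifiability of Convolutive JISA

The observation is a dominated process $x$ with
$$x^{[k]}=A^{[k]}s^{[k]},\qquad k=1,\dots,K. \tag{4}$$
Here $s$ consists of independent sources $s_1,\dots,s_n$, and each $A^{[k]}$ has full column rank over $\mathbb F$. We write $x=As$. The $i$th *component* $x_i=A_is_i$ is the orthogonal projection of $x$ on $\mathcal H(s_i)$.

A *solution* is a model $(B,y)$ of the same kind, with any number of sources, such that $By$ has the law of $x$. Since $B$ has a left inverse, $\mathcal H(y)=\mathcal H(By)$. The natural isometry $\mathcal H(By)\to\mathcal H(x)$ preserves joint laws, so we may assume that $By=x$.

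The model is *identifiable* if every solution with the same list of dimension vectors has the same components, both taken up to order.

**Remark 1.** For $d=1$ and the three main classes, every solution can be rewritten with a mixing matrix over $\mathcal R$ and the same components (Appendix E). In these cases, allowing denominators does not change the question.

### 4.1 Analyzing the Set of Solutions

Write $\mathcal E=\mathcal E(s)$. For a block-diagonal $X$, put $\mathcal H_X=\mathcal H(pXs)$. By (2), this space depends only on the row space of $X$.

A *projection* is an element $Q=Q^2=Q^\dagger$ of $\mathcal E$. We write $Q\le P$ if $Q=QP=PQ$. A non-zero projection is *minimal* if no other non-zero projection lies below it. A projection $Q$ is a *splitting* if $\mathcal H_Q$ and $\mathcal H_{I-Q}$ are independent.

#### 4.1.1 From Solutions to Projections

**Lemma 4.** *Solutions, identified when they have the same components, correspond bijectively to families of non-zero projections $Q_j$ such that $\sum_jQ_j=I$, $Q_jQ_l=0$ for $j\ne l$, and the spaces $\mathcal H_{Q_j}$ are mutually independent. The dimension vector of the $j$th source is $(\operatorname{rank}Q_j^{[k]})_k$.*

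*Proof.* Let $As=By$. A block-diagonal left inverse of $B$ gives $y=Ws$ with $W$ block-diagonal. Admissibility gives $BW=A$, so each block of $W$ has full column rank. Exchanging the two solutions shows that these blocks are square.

Let $E_j$ be the coordinate projection that selects $y_j$, and put $Q_j=W^{-1}E_jW$. Then $\mathcal H_{Q_j}=\mathcal H(y_j)$, so $\langle Q_j,Q_l\rangle=0$ for $j\ne l$. Hence $\langle Q_j,I\rangle=\langle Q_j,Q_j\rangle=\langle I,Q_j\rangle$, and $Q_j$ is a projection. The $j$th component is $AQ_js$, which determines $Q_j$.

Conversely, given such a family, form $W$ from bases of the row spaces of the $Q_j^{[k]}$, with entries in $\mathcal R$. Then $y=Ws$ and $B=AW^{-1}$ form a solution with these projections. ∎

It follows that a source with projection $P$ is irreducible iff no splitting lies strictly between $0$ and $P$. If the source is Gaussian, every projection below $P$ is a splitting, because orthogonal subspaces of a Gaussian space are independent. So a Gaussian source is irreducible iff $P$ is minimal.

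#### 4.1.2 Comparing Two Splittings

**Lemma 5.** *Let $\mathcal H$ be a closed space of centred square-integrable real random variables. Let $P,Q$ be orthogonal projectors on $\mathcal H$, each with range independent of its kernel, and let $J=PQ-QP$. Then the closed range of $J$ is a Gaussian space, independent of $\ker J$.*

The proof is in Appendix D.

#### 4.1.3 Comparing Two Factorizations

**Lemma 6.** *Let $(P_a)$ and $(Q_a)$ be the projections of two solutions with irreducible sources. The families have the same size and can be numbered so that, for each $a$, one of the following holds:*

1. *both sources are non-Gaussian and $P_a=Q_a$;*
2. *both sources are Gaussian, $P_a\mathcal EQ_a\ne0$, and their dimension vectors agree.*

*Proof.* Let $P=P_a$ belong to a non-Gaussian source, and let $Q$ be any splitting. Put $J=PQ-QP$, and let $Z$ be the support of $JJ^\dagger=-J^2$ (Property A.2).

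The matrix $J^2$ commutes with $P$ and $Q$, so $Z$ does too. Property A.1 gives $J=ZJ=JZ$. Since $Z$ is also a left multiple of $J$, we have $\mathcal H_Z=\mathcal H_J$. By Lemma 5 and Property A.4, $Z$ is a splitting and $\mathcal H_Z$ is Gaussian.

Hence $PZ$ is a splitting below $P$ whose space is Gaussian. Irreducibility forces $PZ=0$, and therefore
$$J=JZ=PZQ-QPZ=0.$$
Now $PQ$ is a splitting below $P$, so $PQ\in\{0,P\}$.

Apply this to every $Q_b$. We find $P\le Q_b$ for some $b$, and irreducibility gives $P=Q_b$. By symmetry, the non-Gaussian projections of the two families coincide.

The Gaussian projections of the two families therefore have the same sum $\Gamma$, and all of them are minimal. By Property A.3,
$$\Gamma\mathcal E=\bigoplus P_a\mathcal E=\bigoplus Q_b\mathcal E,$$
with sums over the Gaussian indices, gives two decompositions into simple right modules. The Jordan–Hölder theorem matches their summands up to isomorphism. Since $\operatorname{Hom}(Q_a\mathcal E,P_a\mathcal E)\cong P_a\mathcal EQ_a$, Property A.3 completes the proof. ∎

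### 4.2 Main Result: Convolutive JISA Identifiability

Factorize each source in any way. Let $u_1,\dots,u_r$ be all the factors, and let $\mathcal I_i$ index those of $s_i$. There are two ways to obtain another solution.

**Scenario 4.1** (Linked Gaussian factors). For some $i\ne j$, $a\in\mathcal I_i$ and $b\in\mathcal I_j$, the factors $u_a$ and $u_b$ are Gaussian and linked.

**Scenario 4.2** (Regrouping). Some partition of $\{1,\dots,r\}$ other than $\{\mathcal I_1,\dots,\mathcal I_n\}$ gives the same list of dimension vectors, where the vectors of the factors are summed within each part.

**Theorem 4.1** (Convolutive JISA non-identifiability). *For any filter class and any independent admissible sources, model (4) is not identifiable iff Scenario 4.1 or Scenario 4.2 occurs. In Scenario 4.1 there is a continuum of solutions with different components. Moreover, in Scenario 4.1:*

1. *for the instantaneous class, "linked" is the same as "equivalent";*
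2. *the same is true for $d=1$ and the FIR or causal class, if the Gaussian factors are regular with a common period;*
3. *for the FIR class on $\mathbb Z^d$ and Gaussian factors that are regular with period one, "linked" is the same as equivalence of $2^{d-1}$ independent copies.*

*Proof.* Statements 1–3 are Lemmas 2 and 3. Absorb the factorizing matrices into $A$, so that $s=(u_1,\dots,u_r)$. Let $P_a$ be the coordinate projection of $u_a$.

*Each scenario destroys identifiability.* In Scenario 4.2, regrouping the factors gives a different family of projections with the required ranks.

In Scenario 4.1, let $M,N,p$ satisfy (3) for $u_a,u_b$. For real $\varepsilon$, replace these two factors by
$$y_a=pu_a-\varepsilon\,pNu_b,\qquad y_b=pu_b+\varepsilon\,pMu_a .$$
By (3), $\operatorname{Cov}(y_b,y_a)=0$. The two processes are jointly Gaussian, so they are independent. The determinant of the transformation is a polynomial in $\varepsilon$ that is non-zero at $0$. All but finitely many $\varepsilon$ therefore give a solution with the original dimension vectors.

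The row space of the new $j$th source contains the rows of $(\varepsilon M,\ I)$, placed in the columns of $(u_a,u_b)$. It contains no non-zero row supported on the columns of $u_a$. As $M\ne0$, different $\varepsilon$ give different row spaces. This yields a continuum of solutions, also up to order.

*Otherwise the model is identifiable.* Take a solution with the given dimension vectors and factorize its sources. Number the resulting projections $Q_a$ as in Lemma 6.

Let $\Gamma_i$ be the sum of the Gaussian $P_a$ with $a\in\mathcal I_i$, and let $\Gamma=\sum_i\Gamma_i$. For $a\neq b$, the non-zero elements of $P_b\mathcal EP_a$ are exactly the matrices $M$ of (3), padded with zeros. As Scenario 4.1 does not occur, $\Gamma_i\mathcal E\Gamma_j=0$ for $i\ne j$. So each $\Gamma_i$ commutes with all of $\Gamma\mathcal E\Gamma$.

Let $a\in\mathcal I_i$ be a Gaussian index, and take $0\ne X\in P_a\mathcal EQ_a$. Then
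$$X=\Gamma_iX=X\Gamma_i=XQ_a\Gamma_i .$$
Thus $Q_a\Gamma_i$ is a non-zero projection below $Q_a$, and minimality gives $Q_a\le\Gamma_i$. The Gaussian $Q_a$ sum to $\Gamma$ and the others equal $P_a$, so
$$\sum_{a\in\mathcal I_i}Q_a=\sum_{a\in\mathcal I_i}P_a\quad\text{for every } i. \tag{5}$$

The sources of the second solution group the $Q_a$ according to some partition. Since $Q_a$ and $P_a$ have the same block ranks and Scenario 4.2 does not occur, this partition is $\{\mathcal I_i\}$. By (5) and Lemma 4, the components coincide. ∎

**Corollary 4.2.** *If the sources are irreducible, the model is not identifiable iff two of them are Gaussian and linked. In cases 1 and 2 of Theorem 4.1, this means that two of them are Gaussian and equivalent.*

*Proof.* Here $r=n$, so Scenario 4.2 is impossible. ∎

**Corollary 4.3** (One frequency per pair). *Let $d=1$ and let the class be FIR or causal. Suppose that the sources are irreducible, Gaussian and regular with period one, with rational spectral densities $S_i$. The model is identifiable iff, for each pair $i\ne j$, there is a frequency $\omega$ at which*
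$$MS_i(\omega)=S_j(\omega)N$$
*has no non-zero solution $(M,N)$ in complex block-diagonal matrices.*

*Proof.* The equation is a linear system whose coefficients lie in $\mathbb R(z)$ and are continuous on the circle. If the sources are linked, its column rank is deficient a.e., hence everywhere.

Conversely, if the rank is deficient everywhere, there is a non-zero solution over $\mathbb R(z)$. Regularity forces $M\ne0$, and $(M,N^*)$ satisfies (3). Apply Corollary 4.2. ∎

## 5 Discussion

For instantaneous mixtures of white Gaussian sources with positive definite covariances, [1] shows that the FIM is singular iff (3) has a non-zero solution for two of the sources. Decomposing this solution along the factors shows that the condition is exactly Scenario 4.1. The two cases in [1, Theorem 4.1] correspond to equivalent factors that lie in one data set or in several.

Scenario 4.2 is invisible to the FIM. For example, take $K=4$ and two white Gaussian sources with one coordinate per data set. Let each be the union of two independent correlated pairs, on data sets $\{1,2\}$ and $\{3,4\}$. If the four correlations have distinct moduli in $(0,1)$, the FIM is non-singular, but the second pairs can be exchanged. For one-dimensional sources, this is the alignment ambiguity studied in [4].

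Temporal structure also changes how many data sets are needed. With $K=2$, a white Gaussian source splits into factors of dimension at most one per data set, by canonical correlation analysis. In contrast, Example 1 gives irreducible sources of every dimension $m$. Different values of $c$ give inequivalent sources, because an equivalence preserves the singular values of $C(\omega)$. By Corollary 4.2, any number of these sources are identifiable from two FIR mixtures of full column rank.

Table 1 compares the two theorems.

| | Lahat and Jutten [1] | This paper |
|---|---|---|
| Mixing | instantaneous | any filter class |
| Sources | white, Gaussian | any admissible law |
| Criterion | singular FIM | global identifiability |
| Self-adjoint commutant of an irreducible source | scalars | not necessarily scalars |
| From intertwiner to equivalence | rescaling | Lemma C.1, under the hypotheses of Lemmas 2 and 3 |

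*Table 1: The instantaneous theorem and its convolutive analogue.*

Our results concern the exact law of the observations, with no bound on the filter order. They do not cover infinite variance or mixtures without full column rank. We have not determined the least number of copies in Lemma 3 for $d\ge3$.

## A Some Algebraic Properties

Filtering the two time indices separately shows that $\langle M,N\rangle_u=\langle M',N'\rangle_v$ implies $\langle GM,G'N\rangle_u=\langle GM',G'N'\rangle_v$. One may also exchange the two arguments on both sides. By admissibility, a block-diagonal $M$ with $\langle M,M\rangle=0$ is zero. All matrices in this appendix are block-diagonal.

**Property A.1.** *$\mathcal E$ is a ring with involution $\dagger$. If $M\in\mathcal E$ and $GMM^\dagger=0$, then $GM=0$.*

*Proof.* The adjoint is unique, since $\langle I,N\rangle=0$ implies $\langle N,N\rangle=0$. Exchanging arguments gives $M^{\dagger\dagger}=M$. We also have $\langle GM,G'\rangle=\langle G,G'M^\dagger\rangle$. This yields $(MM')^\dagger=M'^\dagger M^\dagger$ and $\langle GM,GM\rangle=\langle GMM^\dagger,G\rangle$. ∎

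**Property A.2.** *Let $h=h^\dagger\in\mathcal E$. There is a self-adjoint $h^+\in\mathcal E$, a polynomial in $h$ over $\mathbb F$, such that $Z=h^+h$ is a projection with $Zh=h$ and $Zh^+=h^+$. We call $Z$ the support of $h$.*

*Proof.* By Property A.1, $h$ and $h^2$ have the same left kernel. So zero is at most a simple root of the minimal polynomial of $h$. This gives a polynomial $h^+$ in $h$ that satisfies the stated identities, with $Z$ idempotent.

Next, $\langle Z,I-Z\rangle=\langle h^+,(I-Z)h\rangle=0$. Hence $\langle Z,I\rangle=\langle Z,Z\rangle=\langle I,Z\rangle$, and $Z$ is a projection. Finally,
$$\langle h^+,I\rangle=\langle h^+,Z\rangle=\langle h^+,h^+h\rangle=\langle Z,h^+\rangle=\langle I,h^+\rangle.\qquad∎$$

**Property A.3.** *If $P$ is minimal, then $P\mathcal E$ is a simple right module. If $Q$ is also minimal and $0\ne X\in P\mathcal EQ$, there is $X'\in\mathcal E$ with $XX'=P$ and $X'X=Q$. In that case $P$ and $Q$ have the same block ranks.*

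*Proof.* Let $0\ne X\in P\mathcal E$. The support of $XX^\dagger$ is non-zero and lies below $P$, so it equals $P$. Thus $X'=X^\dagger(XX^\dagger)^+$ satisfies $XX'=P$, which proves simplicity. If also $X=XQ$, then $X'X$ is a non-zero projection below $Q$, so it equals $Q$. ∎

**Property A.4.** *For a projection $Q$, the space $\mathcal H(s)$ is the orthogonal sum of $\mathcal H_Q$ and $\mathcal H_{I-Q}$. Let $\hat Q$ be the orthogonal projector on $\mathcal H_Q$. Then the closed range of $\hat P\hat Q-\hat Q\hat P$ is $\mathcal H_{PQ-QP}$. The product of two commuting splittings is a splitting.*

*Proof.* The first claim follows from $\langle Q,I-Q\rangle=0$ and (2). For a suitable common denominator $p$, the projector $\hat Q$ sends $(pXs)(t)$ to $(pXQs)(t)$. The entries of $ps$ span a dense subspace, which gives the second claim. It also shows that $\widehat{PQ}=\hat P\hat Q=\hat Q\hat P$ when $PQ=QP$.

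Put $\chi(v)=\mathbb Ee^{iv}$. For commuting splittings,
$$\chi(v)=\chi(\hat P\hat Qv)\,\chi(\hat Pv-\hat P\hat Qv)\,\chi(v-\hat Pv)=\chi(\hat P\hat Qv)\,\chi(v-\hat P\hat Qv).$$
This is the required independence. ∎

## B Proof of Lemma 1

By the observation after Lemma 4, $u$ is irreducible iff $I$ is minimal in $\mathcal E(u)$. If $I$ is minimal, Property A.3 with $P=Q=I$ inverts every non-zero element. Conversely, a division ring has no idempotents other than $0$ and $I$. ∎

## C Proof of Lemma 2 and Lemma 3

The central step is a spectral factorization for algebraic functions. For a polynomial $q$ over $\mathbb F$, let $q_\omega$ be the complex polynomial obtained by evaluating its coefficients at $\omega$.

**Lemma C.1.** *Let $q\in\mathbb F[\lambda]$ be monic, and suppose that all roots of $q_\omega$ are positive for a.e. $\omega$. Put $D=2^{d-1}$ for the FIR class and $D=1$ for the causal class. There is a $D\times D$ matrix $R$ over $\mathbb F[\lambda]$ such that*
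$$R_\omega(\lambda)R_\omega(\lambda)^*=\lambda I_D$$
*for a.e. $\omega$ and every root $\lambda$ of $q_\omega$.*

*Proof.* Apply the Chinese remainder theorem to the distinct irreducible factors of $q$. We may thus assume that $q$ is irreducible, of degree $e$.

**Case C.1: FIR class.** We use four known facts.

- (Artin–Lang [18].) Finitely many real rational functions that are positive in some ordering of their rational function field are simultaneously positive on a non-empty open set.
- (Pfister's local–global principle [18].) A quadratic form with zero signature at every ordering is torsion in the Witt ring.
- If $L$ has transcendence degree $d$ over $\mathbb R$, the power $I^{d+1}L$ of the fundamental ideal of its Witt ring is torsion-free. Indeed, $I^{d+1}L(\sqrt{-1})=0$ by the Tsen–Lang theorem, and this vanishing implies torsion-freeness [19, §35].
- (Jacobson [20].) Hermitian forms over a quadratic extension of $L$ are isometric iff their associated quadratic forms over $L$ are isometric.

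Put
$$\delta=\frac{z_1-1}{z_1+1},\qquad \Delta=-\delta^2,\qquad \eta_j=\delta^{-1}\frac{z_j-1}{z_j+1}\quad(2\le j\le d).$$
Conjugation sends $\delta$ to $-\delta$ and has fixed field $\mathbb F_0=\mathbb R(\Delta,\eta_2,\dots,\eta_d)$. As $\omega$ varies, $(\Delta,\eta)$ covers the half-space $\Delta>0$.

Write $q=\sum_j(-1)^jc_j\lambda^{e-j}$. Each $c_j$ is positive a.e., and so belongs to $\mathbb F_0$. Let $L=\mathbb F_0[\lambda]/(q)$, and let $\tau$ be the class of $\lambda$. Then $L(\delta)=\mathbb F[\lambda]/(q)$ is a quadratic field extension of $L$.

Consider an ordering of $L$ with $\Delta>0$. By Artin–Lang, every $c_j$ is positive in this ordering. Hence $\tau>0$, since $\tau\le0$ would give $(-1)^eq(\tau)>0$.

Let $\varphi$ be the orthogonal sum of $D$ copies of the quadratic form $\operatorname{diag}(1,\Delta)$. At every ordering we have $\Delta<0$ or $\tau>0$, so $\varphi\otimes\operatorname{diag}(1,-\tau)$ has zero signature. This form lies in $I^{d+1}L$. By the second and third facts it is hyperbolic, that is, $\varphi\cong\tau\varphi$.

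The forms $\varphi$ and $\tau\varphi$ are associated with the Hermitian forms $I_D$ and $\tau I_D$ over $L(\delta)$. Jacobson's theorem gives a matrix $R$ over $L(\delta)$ with $R\bar R^\top=\tau I_D$. Lift its entries to $\mathbb F[\lambda]$ and evaluate at the real roots of $q_\omega$.

**Case C.2: Causal class.** We use standard facts on Hardy spaces [21], with normalized measure on the circle. Let $0<\lambda_1<\dots<\lambda_e$ be the roots of $q_\omega$. They are even measurable functions of $\omega$. For $\gamma\in\mathbb C^e$, define $\beta_j(\gamma)$ and $\nu(\gamma)$, both depending on $\omega$, by
$$\sum_j\beta_j(\gamma)\lambda_j^l=\gamma_l\quad(0\le l<e),\qquad \nu(\gamma)=\sum_j\sqrt{\lambda_j}\,|\beta_j(\gamma)|.$$

*Step 1: non-vanishing.* We claim that
$$0\ne\gamma\in\mathbb F^e\quad\Longrightarrow\quad\beta_j(\gamma)\ne0\ \text{ a.e., for every } j. \tag{6}$$
The matrix $(\sum_j\lambda_j^{l+l'})_{l,l'}$ has entries in $\mathbb F$ and is invertible. Hence $\beta_j(\gamma)=b(\lambda_j)$ for a non-zero $b\in\mathbb F[\lambda]$ of degree less than $e$. Such a $b$ is coprime to $q$, which proves (6).

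*Step 2: a weight.* Non-zero elements of $\mathbb F$ have integrable log-modulus. The coefficients and the discriminant of $q$ therefore provide log-integrable majorants for $\lambda_j$, $1/\lambda_j$ and $1/|\lambda_j-\lambda_{j'}|$ with $j\ne j'$. By Cramer's rule, there is an even $\kappa\ge1$ with $\log\kappa$ integrable and
$$\|\gamma\|/\kappa\le\nu(\gamma)\le\kappa\|\gamma\|.$$
Let $\phi\in\mathcal R$ be the outer function with $|\phi|=1/\kappa$ and $\phi(0)>0$.

*Step 3: an extremal problem.* Let $Y$ be the real space of all $\gamma\in(H^1)^e$ with real coefficients and finite norm
$$\|\gamma\|_Y=\int\kappa\,\nu(\gamma).$$
This norm dominates the $L^1$ norm, and $\phi^2\mathcal R^e\subset Y\subset\mathbb F^e$. Let $\ell(\gamma)$ be the value of $\gamma_0$ at $z=0$. This functional is bounded on $Y$, with norm $\mu>0$.

The norm of $\ell$ is attained. To see this, take a maximizing sequence in the unit ball. By Komlós's theorem [22], an $L^1$-bounded sequence has a subsequence whose Cesàro means converge a.e. Call the limit $\gamma^\circ$. Fatou's lemma gives $\|\gamma^\circ\|_Y\le1$. The means are bounded in $L^1$, so they converge in $H^{1/2}$, where Taylor coefficients are continuous. Since $H^{1/2}\cap L^1=H^1$, we obtain $\gamma^\circ\in Y$ and $\ell(\gamma^\circ)=\mu$.

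*Step 4: duality.* The map $\gamma\mapsto(\kappa\sqrt{\lambda_j}\beta_j(\gamma))_j$ embeds $Y$ isometrically in a direct sum of $L^1$ spaces. By Hahn–Banach, there are measurable $\theta_j$ with $|\theta_j|\le\mu$ and
$$\ell(\gamma)=\operatorname{Re}\int\sum_j\theta_j\,\kappa\sqrt{\lambda_j}\,\beta_j(\gamma). \tag{7}$$
Replace $\theta_j(\omega)$ by its average with $\overline{\theta_j(-\omega)}$. Then (7) holds without the real part.

Let $\rho_\omega(\lambda)=\sum_{l<e}\rho_l(\omega)\lambda^l$ interpolate the values $\theta_j\kappa\sqrt{\lambda_j}$ at the points $\lambda_j$. The integrand in (7) equals $\sum_l\rho_l\gamma_l$, so $|\rho_l|\le\mu\kappa^2$.

Test (7) on the vector with $z^t\phi^2$ in position $l$ and zeros elsewhere, for $t\ge1$. This shows that the bounded function $\phi^2\rho_l$ has no negative Fourier coefficients. Its coefficients are real by symmetry. Hence $\rho\in\mathbb F[\lambda]$.

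Finally, apply (7) to $\gamma^\circ$:
$$\mu\le\int\sum_j|\theta_j|\,\kappa\sqrt{\lambda_j}\,|\beta_j(\gamma^\circ)|\le\mu .$$
By (6), $|\theta_j|=\mu$ a.e. for every $j$. Thus $R=\phi\rho/\mu$ satisfies $|R_\omega(\lambda_j)|^2=\lambda_j$. ∎

**Proof of Lemmas 2 and 3.** Realize $u$ and $v$ independently and stack them. Their coordinate projections $P_u,P_v$ are minimal, and $M$ defines a non-zero element of $P_v\mathcal EP_u$. By Property A.3, $M$ is invertible.

Put $h=MN$. From (3),
$$\langle M,M\rangle_u=\langle I,h\rangle_v=\langle h,I\rangle_v . \tag{8}$$
If an invertible block-diagonal $g$ satisfies $\langle g,g\rangle_v=\langle I,h\rangle_v$, then $\Psi=g^{-1}M$ is an equivalence.

*Instantaneous class.* Let $\Sigma_u=\sum_t2^{-\|t\|_1}\mathbb E\,u(t)u(t)^\top$, and define $\Sigma_v$ likewise. Their diagonal blocks are positive definite by admissibility. By (8),
$$h^{[k]}\Sigma_v^{[k,k]}=M^{[k]}\Sigma_u^{[k,k]}M^{[k]\top}.$$
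So $h$ is a product of two positive definite matrices, and is diagonalizable with positive eigenvalues. Take for $g$ a real polynomial in $h$ with $g^2=h$. It is self-adjoint in $\mathcal E(v)$, so $\langle g,g\rangle_v=\langle I,h\rangle_v$.

*Period one.* Now (8) reads $MS_uM^*=hS_v=S_vh^*$. The diagonal blocks show, as before, that $h(\omega)$ is diagonalizable with positive eigenvalues a.e.

Apply Lemma C.1 to the characteristic polynomial of $h$. Let $g$ be the block matrix $(R_{\alpha\beta}(h))_{\alpha,\beta}$, which acts on $D$ copies of $v$ and does not mix data sets. Since $S_vh^*=hS_v$,
$$g\,(I_D\otimes S_v)\,g^*=I_D\otimes hS_v=I_D\otimes MS_uM^*.$$
The diagonal blocks for each data set show that $g$ is invertible. So $g^{-1}(I_D\otimes M)$ is an equivalence between $D$ copies of $u$ and $D$ copies of $v$. For $d=1$ we have $D=1$.

*Period $T$, with $d=1$.* Grouping $T$ consecutive samples replaces a filter $p$ by its $T\times T$ polyphase matrix $\tilde p$ over $\mathcal R$. This map is a ring homomorphism. The eigenvalues of $\tilde p(\omega)$ are the values of $p$ at the frequencies $(\omega+2\pi j)/T$, so the map extends to matrices over $\mathbb F$. It sends a scalar $c(z^T)$ to $c(z)I$.

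The period-one argument used only (8) and the invertibility of $M$. It therefore applies to $\tilde M$ and $\tilde h$, and gives a scalar polynomial $R$. Replace $z$ by $z^T$ in its coefficients and evaluate the result at $h$. The matrix $g$ so obtained has polyphase form $R(\tilde h)$, and $g^{-1}M$ is an equivalence.

*Converse in Lemma 3.* An equivalence $\Psi$ between the copies gives $\Psi(I_D\otimes S_u)=(I_D\otimes S_v)(\Psi^{-1})^*$. Any non-zero block $\Psi_{\alpha\beta}$ then satisfies (3). ∎

## D Proof of Lemma 5

Put $P'=I-P$, $Q'=I-Q$ and $C=(P-Q)^2$. Direct computation shows that $C$ commutes with $P$ and $Q$, that $0\le C\le I$, and that $J^*J=C(I-C)$. Moreover, if $X\in\{P,P'\}$ and $Y\in\{Q,Q'\}$, or the other way round, then
$$XYX\in\{XC,\ X(I-C)\}. \tag{9}$$
Let $\mathcal H_0=\ker J$. Its orthogonal complement $\mathcal H_1$ is the closed range of $J$. Both spaces are invariant under $P$ and $Q$.

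Let $\mathcal W_l$ be the set of $2^l$ words of length $l$ whose letters alternate between $\{P,P'\}$ and $\{Q,Q'\}$, starting from the right with the former. With $\chi(v)=\mathbb Ee^{iv}$, the hypothesis reads $\chi(v)=\chi(Pv)\chi(P'v)=\chi(Qv)\chi(Q'v)$. Iterating gives
$$\chi(v)=\prod_{W\in\mathcal W_l}\chi(Wv). \tag{10}$$
By (9), $W^*W\le\max(C,I-C)^{l-1}$, where the maximum is taken in the functional calculus. On $\mathcal H_1$, neither $0$ nor $1$ is an eigenvalue of $C$. The spectral theorem therefore gives
$$\max_{W\in\mathcal W_l}\|Wv\|\to0\quad\text{as } l\to\infty,\qquad v\in\mathcal H_1. \tag{11}$$

*Independence.* Let $v_0\in\mathcal H_0$, $v_1\in\mathcal H_1$ and $l\ge2$. The projectors commute on $\mathcal H_0$. So every word annihilates $v_0$, except possibly the four words that use only one $X\in\{P,P'\}$ and one $Y\in\{Q,Q'\}$. These send $v_0$ to $XYv_0$.

Apply (10) to $v_0+v_1$. By (11), the product of the four exceptional factors tends to $\prod_{X,Y}\chi(XYv_0)=\chi(v_0)$. By (10) and (11) for $v_1$, the product of the remaining factors tends to $\chi(v_1)$. Hence $\chi(v_0+v_1)=\chi(v_0)\chi(v_1)$.

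*Gaussianity.* Fix $v\in\mathcal H_1$. Let $V\subset\mathcal H_1$ be the span of $v,Pv,Qv,PQv,QPv$, and regard these variables as a random element of the dual space $V^*$. By (10) and (11), its law is the law of the row sums of a null array of independent vectors. Khintchine's theorem [23, Theorem 9.3] shows that it is infinitely divisible. Let $\Lambda$ be its Lévy measure.

If $a,b\in V$ are independent, uniqueness in the Lévy–Khintchine formula gives $\xi(a)\xi(b)=0$ for $\Lambda$-almost every $\xi\in V^*$. Applying this to bases, we find that almost every $\xi$ vanishes on $V\cap\operatorname{ran}P$ or on $V\cap\ker P$. The same holds for $Q$. For such a $\xi$ there are $\epsilon,\epsilon'\in\{0,1\}$ with
$$\xi(Pa)=\epsilon\,\xi(a)\ \text{ for } a\in\{v,Qv\},\qquad \xi(Qa)=\epsilon'\xi(a)\ \text{ for } a\in\{v,Pv\}.$$
Therefore $\xi(Jv)=0$. The variable $Jv$ has zero Lévy measure, so it is Gaussian. Every element of the linear space $J\mathcal H_1$ is thus Gaussian, and the same is true of its closure $\mathcal H_1$. ∎

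## E Removing Denominators

We prove Remark 1. The instantaneous case is immediate. For the other two classes, we first show that the column space of $B_j^{[k]}$ has a basis $\Theta$ over $\mathcal R$ with a bounded left inverse $\Theta'$.

For the FIR class, $\mathcal R$ is a principal ideal domain. The vectors over $\mathcal R$ in the column space form a submodule with torsion-free quotient. This submodule is a free direct summand, which gives $\Theta$ and $\Theta'$.

For the causal class, consider the $H^2$ vectors with real coefficients whose values lie a.e. in the column space. They form a closed shift-invariant space. By the Beurling–Lax theorem [24], an orthonormal basis of its wandering subspace gives a matrix $\Theta$ over $\mathcal R$ that generates it and satisfies $\Theta^*\Theta=I$. Take $\Theta'=\Theta^*$.

In both cases, $B_j^{[k]}=\Theta G$ with $G$ invertible over $\mathbb F$. Replace $y_j^{[k]}$ by the dominated process $\Theta'x_j^{[k]}=Gy_j^{[k]}$, where $x_j=B_jy_j$, and replace $B_j^{[k]}$ by $\Theta$. The components are unchanged. ∎
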